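# Robust Mean Estimation with Verified Data: The Cost of Beating List Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-verified model of Charikar, Steinhardt and Valiant, a learner receives a large data set in which only an $\alpha$ fraction of the points are genuine, together with $m$ verified samples. For estimating a mean in $\mathbb R^d$ under bounded covariance, the verified data alone gives squared error $d/m$. List decoding gives $O(1/\alpha)$ from a constant number of verified samples. We answer two questions: *1. Can a modest number of verified samples, say polylogarithmic in $d$, improve on list decoding? 2. Can any estimator improve on both baselines?*

The first answer is no. Squared error below $1/(16\alpha)$ requires $d^{\Omega_\alpha(1)}$ verified samples, however much untrusted data is available. The second answer is yes. One quadratic program achieves squared error $O(\sqrt{d\log(1/\alpha)/m})$, which can be nearly the square root of the better baseline. We also determine, up to constants, when the untrusted data stops helping: at $m\asymp d/\log(1/\alpha)$. The exact exponent of $d$ in the first answer remains open.

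## 1 Introduction

Data collected from crowds or from untrusted machines may be mostly adversarial. A single accurate estimate is then impossible, because the adversary can plant several plausible populations. Charikar, Steinhardt and Valiant (2017) proposed resolving this ambiguity with a few *verified* samples. They asked how far verified data can help extract the information in a large untrusted set, and whether untrusted data reduces the amount that must be verified.

Their basic example is mean estimation with covariance at most the identity. It has two *baselines*:

1. **Throw-away.** Average the verified samples. The squared error is at most $d/m$.
2. **List decoding.** Compute $O(1/\alpha)$ candidate means from the untrusted data, and project a verified sample onto their span. The squared error is $O(1/\alpha)$.

The second guarantee does not improve as $m$ grows. Chaudhuri, Li and Courtade (2025) observe that this is typical of semi-verified results. The rate $1/\alpha$ is minimax optimal when $m$ is small enough (Zhao et al., 2023). However, we know of no such lower bound that allows more than $O(\log d)$ verified samples at fixed $\alpha$, while throw-away needs about $\alpha d$ samples to catch up. This leaves an exponential gap.

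> **Question 1.** Is the number of verified samples needed to beat list decoding polylogarithmic or polynomial in the dimension?

**Contribution 1: Limits of verified data.** It is polynomial (Theorem 2). Write $L=\log_2(1/\alpha)$. Beating $1/\alpha$ by a large constant takes $d^{\Omega_\alpha(1)}$ verified samples, and reaching squared error $L^a$ takes $d^{1/a-o(1)}$. Below squared error $L/32$, untrusted data saves at most a constant factor (Theorem 3). The same constructions give lower bounds for list size and for stochastic convex optimization (SCO).

| Target squared error $r^2$ | Verified samples necessary | Verified samples sufficient |
|---|---|---|
| $r^2\ge C/\alpha$ | $1$ | $O(1)$ (known) |
| $r^2<1/(16\alpha)$ | $d^{\Omega_\alpha(1)}$ (Theorem 2a) | $O(L+dL/r^4)$ (Theorem 6) |
| $r^2<L^a$, fixed $a\ge1$ | $d^{1/a-o(1)}$ (Theorem 2b) | $O(L+dL/r^4)$ (Theorem 6) |
| $r^2<L/32$ | $d/(32r^2)$ (Theorem 3) | $\lceil d/r^2\rceil$ (throw-away) |

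*Table 1: Verified sample complexity with enough untrusted data. The $o(1)$ is as $d\to\infty$ and then $\alpha\to0$.*

Lowy, Li, Huang and Razaviyayn (2024) studied a parallel situation, with a small public sample and a large private one. Under approximate differential privacy, they found that the better of two baselines is minimax optimal up to logarithms. Our lower bounds might suggest the same outcome here.

> **Question 2.** Is $\min\{1/\alpha,\ d/m\}$ the minimax rate of semi-verified mean estimation?

**Contribution 2: Power of verified data.** It is not. A polynomial-time weighted average has squared error $O(\sqrt{dL/m})$ (Theorem 6). At $m=\alpha d$, both baselines give $1/\alpha$ and this estimator gives $O(\sqrt{L/\alpha})$. Together with Theorem 3, this shows that throw-away is rate-optimal exactly when $m\gtrsim d/L$ (Corollary 7).

### 1.1 Techniques and Challenges

**Lower bounds.** We follow the two-source strategy of Lowy et al. (2024). One chooses a family of distributions that the large sample cannot resolve because of its constraint, and that is too rich for the small sample to resolve. The means are kept as small as the target error, so that the bound transfers to SCO.

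Here the constraint is contamination. We need a single distribution $Q$ that contains every member of the family as a mixture component of weight $\alpha$. A small-bias product prior does this, but in our product construction each unit of squared signal costs a constant factor in weight. It therefore stops at squared error $L$.

To reach $1/\alpha$, we let the mean be a codeword indexed by $\mathbb F_q^s$, with $q\asymp1/\alpha$. A sample reveals the codeword on one random line. We need three properties:

- The lines expand, which bounds the covariance.
- Each line carries only $2q$ possible patterns, which provides $Q$.
- The code has large dimension, which defeats the verified sample.

Constant-degree polynomials have the first two properties, but only polylogarithmic dimension. We instead keep just $O_q(s)$ directions and admit every polynomial that has low degree along them. These conditions outnumber the coefficients, so direct counting gives nothing. Counting with weight $z^{\text{degree}}$ shows that the solution space still has dimension exponential in $s$.

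**Algorithm.** Like Lowy et al., we weight the large sample and place the remaining weight on the trusted data. Our weights vary from point to point and minimize an estimate of the squared error. This estimate needs only one inner product with the unknown mean per untrusted point. Capping the weights makes the cost logarithmic in $1/\alpha$, regardless of the number of points.

### 1.2 Preliminaries and Notation

Throughout, $0<\alpha\le1/2$, $L=\log_2(1/\alpha)$, $d\ge2$, $m\ge1$, and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal P_d$ be the set of distributions on $\mathbb R^d$ with covariance $\preceq I_d$.

**Definition 1 (Semi-verified data).** Fix $P\in\mathcal P_d$ with mean $\mu$. Each $i\in[n]$ joins a *good set* $G$ independently with probability $\alpha$, and the points $(X_i)_{i\in G}$ are i.i.d. from $P$. An adversary who knows $P$, $G$ and the good points chooses the other $X_i$. The *verified* samples $Y_1,\dots,Y_m$ are i.i.d. from $P$ and independent of $(G,X)$. The estimator sees $X$, $Y$ and $\alpha$.

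The minimax error is
$$\mathcal M(\alpha,m,n,d)=\inf_{\widehat\mu}\ \sup_{P\in\mathcal P_d,\ \text{adversary}}\mathbb E\|\widehat\mu(X,Y)-\mu\|^2 .$$

### 1.3 Roadmap

Section 2 states the lower bounds, and Section 3 presents the estimator. Appendix A discusses related work. All proofs are in Appendices B and C, and Appendix D lists the limitations.

## 2 Limits of Verified Data

Every result in this section holds for all $n$, with no restriction on running time.

### 2.1 Beating List Decoding Takes Polynomially Many Samples

**Theorem 2.**

**(a)** Let $\alpha\le1/8$ and $\gamma=\sqrt\alpha/\big(8\ln^{3/2}(1/\alpha)\big)$. If $m<d^\gamma/(2L\log_2d)$, then
$$\mathcal M(\alpha,m,n,d)\ge\frac1{16\alpha}.$$

**(b)** Fix $a\ge1$ and $0<\eta<1/a$. For all sufficiently small $\alpha$, all $d$ sufficiently large in terms of $\alpha,a,\eta$, and all $m\le d^{1/a-\eta}$,
$$\mathcal M(\alpha,m,n,d)\ge L^a .$$

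Part (a) matches the list-decoding baseline. Given enough untrusted data, the minimax error therefore stays at $\Theta(1/\alpha)$ from a constant number of verified samples up to a polynomial number.

### 2.2 At Small Error, Untrusted Data Does Not Help

**Theorem 3.** $\ \mathcal M(\alpha,m,n,d)\ge\frac1{32}\min\{L,\ d/m\}$.

### 2.3 Consequences for List Decoding and Convex Optimization

For Gaussians with identity covariance, any fixed accuracy is attainable with a list whose size does not depend on $d$ (Chen, Compton, Kane and Li, 2025). Under bounded covariance, a constant-factor gain already forces a very long list.

**Corollary 4.** Let $\alpha\le1/16$ and $d\ge1/\alpha$. Suppose an algorithm sees only the untrusted data. Suppose also that, for every $P\in\mathcal P_d$ and every adversary, its list contains a point within squared distance $1/(32\alpha)$ of $\mu$ with probability at least $1/2$. Then its maximum list size is at least $2^{d^\gamma/2-1}$.

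For SCO, the goal is to minimize $\mathbb E_{x\sim P}f(w,x)$ over the unit ball. The losses are convex, and their gradients have covariance $\preceq I_d$ at every $w$.

**Corollary 5.** Every semi-verified SCO algorithm has worst-case expected excess risk at least $\frac1{23}\sqrt{\min\{L,d/m\}}$. Under the hypotheses of Theorem 2(a), this risk is at least $1/(12\sqrt\alpha)$.

## 3 An Estimator That Beats Both Baselines

Set $p=\lceil L\rceil+2$ and $k=2p+1$. Assume $m\ge k+1$, and put $b=\lfloor(m-1)/k\rfloor$ and $\kappa=3/\sqrt{bd}$.

**Algorithm 1: Verified reweighting**

1. Form $k$ disjoint blocks of size $b$ from $Y_2,\dots,Y_m$. Call their averages $\bar Y_1,\dots,\bar Y_k$.
2. For each $i\in[n]$, set $v_i=X_i-Y_1$ and $T_i=\operatorname{median}_{j\le k}\langle v_i,\bar Y_j-Y_1\rangle$.
3. Over $W=\{w\in[0,\frac2{\alpha n}]^n:\sum_iw_i\le1\}$, find a minimizer $\widehat w$ of
$$J(w)=\Big\|\sum_iw_iv_i\Big\|^2-2\sum_iw_iT_i+\kappa\sum_iw_i\|v_i\|^2 .$$
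4. Output $\widehat\mu=Y_1+\sum_i\widehat w_iv_i$.

Step 3 is a convex quadratic program.

**Theorem 6.** For every $P\in\mathcal P_d$ and every adversary, Algorithm 1 satisfies
$$\mathbb E\|\widehat\mu-\mu\|^2\le\frac{6d}{\alpha n}+100\sqrt{\frac{dL}m}.$$

When $n\ge d/\alpha$, this improves on both baselines throughout the range $\alpha^2dL\ll m\ll d/L$. It also shows that the threshold in Theorem 3 is in the right place.

**Corollary 7.** If $n\ge d/\alpha$ and $m\ge2\lceil L\rceil+6$, then
$$\frac1{32}\min\Big\{1,\frac{mL}d\Big\}\le\frac{\mathcal M(\alpha,m,n,d)}{d/m}\le106\min\Big\{1,\sqrt{\frac{mL}d}\Big\}.$$
Hence throw-away is optimal up to a constant factor if and only if $m=\Omega(d/L)$.

The gain relies on the good points being a fair sample of $P$.

**Proposition 8.** Suppose instead that all $n$ points are first drawn from $P$. The adversary keeps each with a value-dependent probability of mean $\alpha$, and replaces the rest. Then the minimax squared error is at least $\frac1{128}\min\{1/\alpha,d/m\}$.

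## 4 Conclusion

Semi-verified mean estimation has two thresholds. At squared error of order $1/\alpha$, the verified sample complexity jumps from constant to polynomial in $d$. At order $\log(1/\alpha)$, untrusted data ceases to help. Between them, combining the two sources beats both baselines. The main remaining question is whether the dependence on $d$ is linear throughout this middle range.

# Appendix

## A Related Work

**Semi-verified learning.** Charikar et al. (2017) introduced the model and obtained squared error $\widetilde O(1/\alpha)$. Meister and Valiant (2018) studied a version with discrete constraints. The closest work is Zhao et al. (2023), which estimates the mean from verified data on a high-variance subspace and from untrusted data elsewhere, and proves a matching minimax bound. Theorem 2 shows that the rate $1/\alpha$ persists for polynomially large $m$. Theorem 6 shows that it fails well before throw-away takes over.

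**List decoding.** Efficient algorithms attain radius $O(\alpha^{-1/2})$ with $O(1/\alpha)$ candidates (Cherapanamjeri et al., 2020; Diakonikolas et al., 2021). Diakonikolas et al. (2018) give lower bounds for short lists. Chen et al. (2025) use longer lists to obtain dimension-free verified sample bounds for Gaussians. Theorem 2 rules out an analogue under bounded covariance.

**Sources of the techniques.** The comparison with two baselines, the separate treatment of the two samples, and the use of small-mean instances for SCO follow Lowy et al. (2024). Algorithm 1 adapts convex aggregation (Juditsky and Nemirovski, 2000), using median-of-means and capped weights.

Our code is a Tanner code (Tanner, 1981). It is related to lifted codes (Guo et al., 2013) and uses small-bias directions as in Ben-Sasson et al. (2003). Golowich (2023) connects codes with expanding local Hadamard structure to high-dimensional expanders. We also recall that a 2026 preprint of S. Mao on abelian Cayley expanders uses algebraic curves to build many functions that are affine along a sparse set of directions. We have not been able to check that reference, and we use no result from it. The weighted count is in the style of Golod and Shafarevich (1964) and Fröberg (1985).

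## B Proofs for Section 2

### B.1 Silencing the Untrusted Data

Call a finite family $(P_v)\subset\mathcal P_d$ *$\alpha$-dominated* if some probability measure $Q$ satisfies $\alpha P_v\le Q$ for every $v$. Define its *Bayes risk* as the least expected squared error for estimating the mean $\mu_v$ from $m$ samples of $P_v$, with $v$ uniform.

**Lemma 9.** The Bayes risk of an $\alpha$-dominated family is a lower bound on $\mathcal M(\alpha,m,n,d)$ for every $n$.

*Proof.* The adversary draws the bad points independently from $(Q-\alpha P_v)/(1-\alpha)$. Then $X\sim Q^n$, independently of $(v,Y)$. An estimator that sees only $Y$ can simulate $X$. ∎

### B.2 Proof of Theorem 2

Let $q=2^h\ge4$, let $t$ be even with $2\le t<q$, and put $c=\lceil3q\ln q\rceil$. Call $z\in(0,1)$ *admissible* if $z^{t+1}\le1-z$, and define
$$\Phi(z)=(1+z+\dots+z^t)\Big(1-\frac{z^{t+1}}{1-z}\Big)^{c}.$$

**Proposition 10.** Let $s\ge1$, and suppose that $q^s\le d$ and $2q^{t/2}\le1/\alpha$. Suppose also that $mL\log_2d<\Phi(z)^s$ for some admissible $z$. Then there is an $\alpha$-dominated family in $\mathcal P_d$ whose means all have norm $\rho=\sqrt{q/2}$ and whose Bayes risk is at least $\rho^2/2$.

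*Proof.* Let $\Omega=\mathbb F_q^s$ and $D=q^s$. We work in $\mathbb R^\Omega$ and pad with zeros to reach dimension $d$. Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the field trace.

**Step 1: Expanding lines.** Draw $K=cs$ independent uniform nonzero vectors $u_1,\dots,u_K\in\Omega$. For a fixed $\xi\ne0$, each event $\xi\cdot u_i=0$ has probability at most $1/q$. By the Chernoff bound, more than $2K/q$ of these events occur with probability at most $e^{-K/(3q)}\le q^{-s}$. A union bound over the $q^s-1$ choices of $\xi$ lets us fix directions with
$$\Pr_{i\in[K]}[\xi\cdot u_i=0]\le2/q\qquad\text{for all }\xi\ne0 .$$

A *random line* is the map $\ell(\tau)=x+\tau u_i$, $\tau\in\mathbb F_q$, with $x\in\Omega$ and $i\in[K]$ independent and uniform. For $\psi:\Omega\to\mathbb R$, let $\bar\psi(\ell)$ be the average of $\psi$ on $\ell$.

The character $\chi_\xi(x)=(-1)^{\operatorname{Tr}(\xi\cdot x)}$ has line average $\chi_\xi(x)\mathbf 1\{\xi\cdot u_i=0\}$. Parseval's identity therefore gives
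$$\operatorname{Var}\bar\psi(\ell)=\sum_{\xi\ne0}\widehat\psi(\xi)^2\Pr_i[\xi\cdot u_i=0]\le\frac2q\,\mathbb E_x\psi(x)^2. \tag{1}$$

**Step 2: Many polynomials have low degree on these lines.** Let $V_0$ be the space of polynomials in $\mathbb F_q[x_1,\dots,x_s]$ of degree at most $t$ in each variable. Define linear operators $\partial_u^j$ by the formal expansion
$$f(x+\tau u)=\sum_{j\ge0}(\partial_u^jf)(x)\,\tau^j .$$
These operators preserve $V_0$. Each $\partial_u^j$ maps homogeneous polynomials of degree $e$ to homogeneous polynomials of degree $e-j$. They commute, because $\partial_u^j\partial_{u'}^{j'}f$ is the coefficient of $\tau^j\sigma^{j'}$ in $f(x+\tau u+\sigma u')$.

For $i=1,\dots,K$, set
$$V_i=\{f\in V_{i-1}:\partial_{u_i}^jf=0\text{ for all }j>t\}.$$
By induction, $V_i$ is the direct sum of its homogeneous parts $V_i[e]$. By commutativity, every $\partial_u^j$ preserves $V_i$.

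It follows that $V_i[e]$ is the kernel of a linear map from $V_{i-1}[e]$ into $\bigoplus_{j>t}V_{i-1}[e-j]$. The target lies in the *current* space $V_{i-1}$, which is what makes the count work. Thus
$$\dim V_i[e]\ge\dim V_{i-1}[e]-\sum_{j>t}\dim V_{i-1}[e-j].$$
Put $H_i(z)=\sum_ez^e\dim V_i[e]$. Multiplying by $z^e$ and summing over $e\ge0$ gives
$$H_i(z)\ge\Big(1-\frac{z^{t+1}}{1-z}\Big)H_{i-1}(z).$$
The factor is nonnegative by admissibility, and $H_0(z)=(1+z+\dots+z^t)^s$. Hence $V=V_K$ satisfies
$$\dim V=H_K(1)\ge H_K(z)\ge\Phi(z)^s .$$

Define the binary code
$$\mathcal C=\{(-1)^{\operatorname{Tr}f}:f\in V\}\subset\{\pm1\}^\Omega .$$
It is a group under pointwise multiplication, and it has three further properties.

(i) *It is translation invariant.* For $f\in V$ we have $f(\cdot+u)=\sum_j\partial_u^jf\in V$.

(ii) *It satisfies $\log_2|\mathcal C|\ge\Phi(z)^s$.* Since $t<q$, distinct elements of $V$ define distinct functions. Let $\theta_1,\dots,\theta_h$ be a basis of $\mathbb F_q$ over $\mathbb F_2$. The $h$ functions $\operatorname{Tr}(\theta_jf)$ determine $f$, and each $\theta_jf$ lies in $V$. So $q^{\dim V}\le|\mathcal C|^h$.

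(iii) *All restrictions $g\circ\ell$, for $g\in\mathcal C$, lie in one fixed set $\Pi$ of at most $2q^{t/2}\le1/\alpha$ patterns.* The polynomial $f\circ\ell$ has degree at most $t$. The identity $\operatorname{Tr}(a\tau^{2j})=\operatorname{Tr}(\sqrt a\,\tau^j)$ removes the positive even powers. The pattern is then specified by one constant bit and $t/2$ coefficients in $\mathbb F_q$.

**Step 3: The hard family.** For a line $\ell$ and a pattern $\pi\in\Pi$, let
$$X(\ell,\pi)=\frac{\rho\sqrt D}q\sum_{\tau\in\mathbb F_q}\pi(\tau)\,\mathbf e_{\ell(\tau)},$$
where $\mathbf e_x$ is a standard basis vector. For $g\in\mathcal C$, let $P_g$ be the law of $X(\ell,g\circ\ell)$ for a random line $\ell$.

Each point of $\Omega$ lies on $\ell$ with probability $q/D$. So $P_g$ has mean $\mu_g=\rho g/\sqrt D$, which has norm $\rho$.

For a unit vector $y$, put $\psi(x)=\sqrt D\,g(x)y_x$. Then $\mathbb E_x\psi^2=1$ and $\langle X(\ell,g\circ\ell),y\rangle=\rho\,\bar\psi(\ell)$. By (1), the variance of this inner product is at most $2\rho^2/q=1$. Hence $P_g\in\mathcal P_d$.

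Let $Q$ be the law of $X(\ell,\pi)$ with $\pi$ uniform on $\Pi$ and independent of $\ell$. By (iii), $P_g\le|\Pi|\,Q\le Q/\alpha$. The family is therefore $\alpha$-dominated.

**Step 4: The verified sample.** Draw $g$ uniformly from $\mathcal C$. Give the estimator the $m$ random lines behind its samples, along with the values of $g$ on them. This information determines the samples.

The posterior of $g$ is uniform on a coset of the subgroup $\mathcal C_0$ of codewords that equal $1$ on all these lines. Call $x$ *free* if some element of $\mathcal C_0$ equals $-1$ at $x$. At a free point, $g(x)$ is a uniform sign under the posterior.

By (i), the probability $\beta$ that $x$ is free does not depend on $x$. The Bayes risk is thus at least $\rho^2\beta$.

Suppose that $\beta<1/2$. Draw $\log_2D=sh$ independent groups of $m$ lines. A point that is free for their union is free for every group. So the expected number of points free for the union is at most $D\beta^{\log_2D}<1$.

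Consequently, some set of $m\log_2D$ lines leaves no point free, and restriction to those lines is injective on $\mathcal C$. By (ii) and (iii),
$$\Phi(z)^s\le\log_2|\mathcal C|\le m\log_2D\cdot\log_2|\Pi|\le mL\log_2d .$$
This contradicts the hypothesis, so $\beta\ge1/2$. ∎

**Proof of Theorem 2(a).** Take $t=2$, and let $q$ be the largest power of two with $2q\le1/\alpha$. Then $q\ge4$, $q>1/(4\alpha)$, and $17\le c\le4q\ln q$.

The value $z=1/(2\sqrt c)\le1/8$ is admissible. By Bernoulli's inequality,
$$\Phi(z)\ge(1+z)\Big(1-\frac{cz^3}{1-z}\Big)\ge(1+z)\Big(1-\frac{2z}7\Big)\ge1+\frac{2z}3\ge e^{z/2}.$$
Since $q\le1/\alpha$, we have
$$\gamma\ln q\le\frac1{8\sqrt{q\ln q}}\le\frac z2 .$$
Thus $\Phi(z)\ge q^\gamma$ and $q^\gamma\le2$. With $s=\lfloor\log_qd\rfloor$,
$$\Phi(z)^s\ge(d/q)^\gamma\ge d^\gamma/2. \tag{2}$$
The hypothesis on $m$ gives $\Phi(z)^s>mL\log_2d\ge1$, which also forces $s\ge1$. Proposition 10 and Lemma 9 give $\mathcal M\ge q/4>1/(16\alpha)$. ∎

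**Proof of Theorem 2(b).** Let $q$ be the least power of two with $q\ge4L^a$, and let $t=2\lfloor(L-1)/\log_2q\rfloor$. For large $L$, we have $2\le t<q$ and $2q^{t/2}\le1/\alpha$, and $y=5\ln q/t$ is less than $1$.

Take $z=1-y$. Then $z^{t+1}\le q^{-5}$ and $z^{t+1}/y\le q^{-4}\le1/(2c)$. So $z$ is admissible, and
$$\Phi(z)\ge\frac1{2y}\cdot\frac12=\frac t{20\ln q}=L^{1-o(1)} .$$
Since $q=L^{a+o(1)}$, we have $\Phi(z)\ge q^{1/a-\eta/2}$ for small $\alpha$.

With $s=\lfloor\log_qd\rfloor$, this gives $\Phi(z)^s\ge(d/q)^{1/a-\eta/2}$. For large $d$, that exceeds $d^{1/a-\eta}L\log_2d$. Proposition 10 and Lemma 9 give $\mathcal M\ge q/4\ge L^a$. ∎

### B.3 Proof of Theorem 3

We use the following form of Assouad's lemma.

**Lemma 11.** Let $(P_v)_{v\in\{\pm1\}^d}$ have means $\sigma v/\sqrt d$. Suppose that $\mathrm{KL}(P_v\|P_{v'})\le1/(2m)$ whenever $v$ and $v'$ differ in one coordinate. Then the Bayes risk is at least $\sigma^2/4$.

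*Proof.* By Pinsker's inequality, neighboring $m$-fold products are within total variation distance $1/2$. Each coordinate of an estimator therefore has the wrong sign with probability at least $1/4$. Each such error costs at least $\sigma^2/d$. ∎

Set $j=\lfloor L\rfloor\ge L/2$, and choose $\theta>0$ with $\theta^2=\min\{1/4,\ d/(6mj)\}$. Let $Z=\sqrt d\,S\,\mathbf e_U$, where $U$ is uniform on $[d]$ and $S\in\{\pm1\}$ has conditional mean $\theta v_U$. Then $\mathbb EZZ^\top=I_d$ and $\mathbb EZ=\theta v/\sqrt d$.

Let $P_v$ be the law of $(Z_1+\dots+Z_j)/\sqrt j$ for independent copies of $Z$. It belongs to $\mathcal P_d$ and has mean $\sigma v/\sqrt d$, where
$$\sigma^2=j\theta^2\ge\tfrac18\min\{L,d/m\}.$$

Let $Q$ be the same law with $\theta=0$. Then $P_v\le(1+\theta)^jQ\le Q/\alpha$. For neighboring $v$ and $v'$, data processing gives
$$\mathrm{KL}(P_v\|P_{v'})\le\frac jd\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3j\theta^2}d\le\frac1{2m}.$$
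Lemmas 9 and 11 complete the proof. ∎

### B.4 Proofs of Corollaries 4 and 5

**Corollary 4.** Use Steps 1–3 with the parameters of Theorem 2(a). Now $q\ge8$ and $s\ge1$, and (2) gives $\log_2|\mathcal C|\ge d^\gamma/2$.

For distinct $g,g'\in\mathcal C$, let $\psi$ be the indicator of $\{g\ne g'\}$, and let $\delta>0$ be its mean. Since $t=2$, the restriction of $\psi$ to each line is $\mathbb F_2$-affine. So $\bar\psi\in\{0,\frac12,1\}$, and (1) yields
$$\delta/2\le\mathbb E\bar\psi^2\le\delta^2+2\delta/q .$$
Hence $\delta\ge1/4$ and $\|\mu_g-\mu_{g'}\|^2=4\rho^2\delta\ge\rho^2$.

Since $1/(32\alpha)<\rho^2/4$, each list entry is accurate for at most one $g$. Under the adversary of Lemma 9, the list is independent of $g$. Averaging over $g$ shows that its expected size is at least $|\mathcal C|/2$. ∎

**Corollary 5.** Take $f(w,x)=-\langle w,x\rangle$. If $\|\mu\|=R$ and $\|w\|\le1$, then the excess risk is
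$$R-\langle w,\mu\rangle\ge\frac{\|Rw-\mu\|^2}{2R}.$$
In each of our two families, all means have the same known norm $R$, so $Rw$ is a mean estimator. The family of Theorem 3 gives expected excess risk at least $\sigma/8\ge\frac1{23}\sqrt{\min\{L,d/m\}}$. The family of Theorem 2(a) gives at least $\rho/4\ge1/(12\sqrt\alpha)$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 6

Define
$$e_i=\operatorname{median}_{j\le k}\big\langle v_i/\|v_i\|,\ \bar Y_j-\mu\big\rangle,$$
with $e_i=0$ if $v_i=0$. Then $T_i=\langle v_i,\mu-Y_1\rangle+\|v_i\|e_i$. Also write
$$\mu_w=Y_1+\sum_iw_iv_i,\qquad A(w)=\sum_iw_i\|v_i\|^2,\qquad \Delta=\max_{w\in W}\sum_iw_ie_i^2 .$$

**Oracle inequality.** Expanding the square gives
$$J(w)+\|\mu-Y_1\|^2=\|\mu_w-\mu\|^2-2\sum_iw_i\|v_i\|e_i+\kappa A(w).$$
By the AM–GM inequality, the middle term has absolute value at most $\kappa A(w)+\Delta/\kappa$. For any $w^*\in W$, the inequality $J(\widehat w)\le J(w^*)$ therefore gives
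$$\|\widehat\mu-\mu\|^2\le\|\mu_{w^*}-\mu\|^2+2\kappa A(w^*)+2\Delta/\kappa. \tag{3}$$

**Bounding $\Delta$.** Condition on $X$ and $Y_1$. The $k$ variables whose median is $e_i$ are then independent and centered, with variance at most $1/b$.

Let $u_0=2/\sqrt b$ and $u\ge u_0$. If $|e_i|>u$, at least half of these variables exceed $u$ in absolute value. Chebyshev's inequality and a union bound over subsets give
$$\Pr[|e_i|>u]\le2^k(bu^2)^{-k/2}=(u_0/u)^k .$$
Integrating, $\mathbb E|e_i|^p\le u_0^p\,k/(k-p)\le2u_0^p$.

Every $w\in W$ has $\sum_iw_i\le1$ and $w_i\le2/(\alpha n)$. Hölder's inequality thus gives
$$\Delta\le\Big(\frac2{\alpha n}\sum_i|e_i|^p\Big)^{2/p}.$$
By Jensen's inequality and $p\ge\log_2(4/\alpha)$,
$$\mathbb E\Delta\le(4/\alpha)^{2/p}u_0^2\le16/b .$$

**Choosing $w^*$.** If $|G|\ge\alpha n/2$, let $w^*$ be uniform on $G$. Otherwise let $w^*=0$, so that $\mu_{w^*}=Y_1$. The second case is independent of $Y_1$, and by Chebyshev's inequality it has probability at most $4/(\alpha n)$. Hence
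$$\mathbb E\|\mu_{w^*}-\mu\|^2\le\frac{2d}{\alpha n}+\frac{4d}{\alpha n},\qquad\mathbb EA(w^*)\le2d .$$

Substituting into (3),
$$\mathbb E\|\widehat\mu-\mu\|^2\le\frac{6d}{\alpha n}+4\kappa d+\frac{32}{\kappa b}\le\frac{6d}{\alpha n}+23\sqrt{\frac db}.$$
Finally, $m\le(b+1)k\le2bk\le18bL$ and $23\sqrt{18}<100$. ∎

### C.2 Proof of Corollary 7

The lower bound is Theorem 3. If $mL\ge d$, throw-away gives the upper bound. Otherwise $d/(\alpha n)\le1\le\sqrt{dL/m}$, and Theorem 6 gives $\mathcal M\le106\sqrt{dL/m}$. ∎

### C.3 Proof of Proposition 8

Let $R^2=\min\{1/(2\alpha),\ d/(8m)\}$. For $v\in\{\pm1\}^d$, define
$$P_v=\alpha\,\delta_0+(1-\alpha)\,\mathcal N\big(Rv/\sqrt d,\ I_d/2\big).$$
Its covariance is at most $(1/2+\alpha R^2)I_d\preceq I_d$.

The adversary keeps exactly the points equal to zero and replaces all others by zero. The untrusted data then carries no information.

By convexity of the KL divergence, neighboring distributions have divergence at most $4R^2/d\le1/(2m)$. Lemma 11 with $\sigma=(1-\alpha)R$ gives risk at least $R^2/16\ge\frac1{128}\min\{1/\alpha,d/m\}$. ∎

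## D Limitations

We do not determine the full minimax rate. For $L\ll r^2\ll1/\alpha$, the upper and lower bounds on the verified sample size are both polynomial in $d$, but their exponents differ. The exponent $\gamma$ tends to zero with $\alpha$, so Theorem 2(a) is informative only when $d$ is large compared with $\exp(1/\gamma)$.

Theorem 6 assumes that $\alpha$ and the covariance bound are known, and that the adversary does not see the verified sample. For general convex losses we prove only lower bounds.
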